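\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A Square-Root Law for Loss-Free Balancing\\
of a Self-Reinforcing Mixture-of-Experts Router}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask when a bias-based load balancer can undo the collapse of a self-reinforcing Mixture-of-Experts (MoE) router. The setting is Kiselev's mean-field model with $N$ experts, statistically identical tokens, reinforcement $a$, forgetting $\gamma$, and temperature $T$, coupled to the sign or linear update of Loss-Free Balancing. For top-$1$ routing the balanced state is linearly stable whenever $a<N\gamma T$. We prove that, for slow bias updates and $N\to\infty$, the threshold for recovery from every initial state is much lower:
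\[
a\sim\gamma T\sqrt{N/2}.
\]
Below it all solutions become balanced. Above it there are solutions on which the experts take turns, forever, in receiving almost all tokens. For the linear rule we construct a periodic solution of this kind. For the sign rule with large batches we obtain an open set of such solutions. For top-$k$ routing with $N/k$ large, every smooth strictly increasing bias rule, at any speed, restores balance if $a\le\gamma T\sqrt{N/(3k)}$. Finally, for top-$1$ routing a logarithmic rule restores balance whenever $a\le N\gamma T/5$.
\end{abstract}

\noindent\textbf{Keywords:} Mixture-of-Experts, loss-free balancing, load collapse, global stability, fold bifurcation, relaxation oscillation.

\section{Introduction}

In a sparse MoE layer, an expert that receives more tokens tends to become more attractive to the router. Many current systems oppose this tendency with one bias per expert, which is lowered when the expert is overloaded and raised otherwise. Two feedback loops then act on the same load. One would like to know how much reinforcement the balancer can overcome, in particular when the router has already collapsed.

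Kiselev \cite{Kiselev2026} introduced a minimal model of the reinforcing loop, governed by the dimensionless gain
\[
\beta=\frac{a}{\gamma T}.
\]
With two experts it has a cusp at $\beta=2$. With $N$ experts that paper computes the linear instability threshold $\beta=N$ and leaves the global dynamics open. It also points to the bias update as a second, slow dynamics, but does not analyze it.

We study the $N$-expert model together with this second dynamics. For top-$1$ routing and slow sign or linear updates, the threshold for global recovery turns out to be $\beta\sim\sqrt{N/2}$ as $N\to\infty$ (Corollary \ref{cor:law}). Neither the two-expert reduction nor the linearization shows this scale.

The mechanism is as follows. To remove a dominant expert, the balancer must lower its bias by about $\beta$, in units of $T$. If all experts are removed in turn, their biases form a ladder with spacing about $\beta/N$. When the dominant expert falls, its tokens are shared by the top $N/\beta$ or so rungs, each of which gets a load of order $\beta/N$. An expert runs away when its load exceeds $1/\beta$. So the balancer creates the next collapse when $\beta^2$ exceeds a multiple of $N$. We prove that this cycle exists and find the constant. We also prove that below the same constant no initial state can prevent recovery.

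\section{Related Work and Motivation}

Self-reinforcing imbalance was described for sparse MoE layers by Shazeer et al.\ \cite{Shazeer2017}. Wang et al.\ \cite{Wang2024} proposed Loss-Free Balancing, with a sign update and a linear variant, and the sign update was used to train DeepSeek-V3 \cite{DeepSeek2024}. An older relative is the conscience mechanism of competitive learning \cite{DeSieno1988}. Han and Zhong \cite{HanZhong2025} analyze the bias update as a primal--dual method with fixed or randomly drawn scores. Hou and Yurtsever \cite{Hou2026} interpret it as integral control of a static router. Xu, Deng, and Zeng \cite{Xu2026} study concentration and recovery times for gradient flows of softmax routers. The reinforcement law used here is that of \cite{Kiselev2026}, where balancing enters through a decrease of the effective gain.

With frozen biases, the top-$1$ equilibria are the critical points of the Curie--Weiss--Potts free energy in an external field. In zero field this landscape is well understood \cite{EllisWang1990,Cuff2012,Lee2021}, and stable collapsed states appear at $\beta\sim\log N$. K\"ulske and Mei{\ss}ner \cite{Kuelske2020} treat three states in an arbitrary field. Our description of equilibria by the two branches of $\log x-x$ is standard in this literature.

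Feedback on the field is known to turn hysteresis into oscillation \cite{DeMartino2019}. The closest dynamical system is the feedback Potts model of Sinelschikov et al.\ \cite{Sinelschikov2023}, who find both subcritical and supercritical onsets of oscillation. We therefore do not claim the possibility of oscillation as new. The contribution is the global recovery theorem, the matching construction for many experts, and the resulting square-root threshold, for which we know no earlier statement.

\section{An Adaptive Router with Bias Balancing}

\subsection{The Model}

Let $N\ge3$ and $1\le k<N$. Expert $i$ has a score $r_i$, a balancing bias $b_i$, and a constant external drift $h_i$. Each token selects the $k$ experts with the largest values of $(r_i+b_i)/T+G_i$, where the token affinities $G_i$ are independent standard Gumbel variables. Write $p_i$ for the probability that expert $i$ is selected. Then $\sum_ip_i=k$, and for $k=1$ the vector $p$ is the softmax of $(r+b)/T$.

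At step $n$ a batch of $B$ independent tokens is routed, and a fraction $\ell_i^n$ of them selects expert $i$. The update is
\begin{equation}
r_i^{n+1}=r_i^n+\eta\,(a\ell_i^n-\gamma r_i^n+h_i),
\qquad
b_i^{n+1}=b_i^n-\eta\,\psi(\ell_i^n),
\label{eq:discrete}
\end{equation}
with $a,\gamma,T>0$. The \emph{sign rule} is $\psi(\ell)=u\operatorname{sign}(\ell-k/N)$ and the \emph{linear rule} is $\psi(\ell)=u(\ell-k/N)$. In both cases $u>0$ is the update rate.

\begin{proposition}[Mean-Field Limit]
Fix $B$. As $\eta\to0$, the interpolation of \eqref{eq:discrete} in the time $t=n\eta$ converges in probability, uniformly on bounded intervals, to the solution of
\begin{equation}
\dot r_i=ap_i-\gamma r_i+h_i,\qquad \dot b_i=-\varphi(p_i),
\label{eq:meanfield}
\end{equation}
where $\varphi(p)=\mathbb E\,\psi\bigl(\operatorname{Bin}(B,p)/B\bigr)$.
\end{proposition}

\begin{proof}
The increment equals $\eta$ times the sum of the smooth vector field \eqref{eq:meanfield} and a bounded martingale difference. Over a bounded interval the accumulated noise has variance $O(\eta)$. The claim follows from the inequalities of Doob and Gronwall, as in \cite{Kiselev2026}.
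\end{proof}

A \emph{monotone rule} is any strictly increasing $C^1$ function $\varphi$ on $(0,1]$. The linear rule is monotone. So is the sign rule for every $B$, because $\varphi$ is then a Bernstein polynomial with nondecreasing, nonconstant coefficients.

Replace $t$, $r$, $b$ by $\gamma t$, $(r-h/\gamma)/T$, $(b+h/\gamma)/T$. The drifts disappear, and \eqref{eq:meanfield} becomes
\begin{equation}
\dot r_i=x_i-r_i,\qquad \dot b_i=-f(x_i),\qquad x_i=\beta p_i(z),\qquad z=r+b,
\label{eq:main}
\end{equation}
with $f(x)=\varphi(x/\beta)/(\gamma T)$. We call $x_i$ the \emph{scaled load}. Adding the same function of time to all biases does not affect the loads, and we do so freely. A solution \emph{recovers} if $p_i(t)\to k/N$ for every $i$. All results below concern \eqref{eq:main}, so they hold for arbitrary drifts $h_i$.

We need one known property of sampling without replacement (cf.\ \cite{Yu2012}).

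\begin{lemma}[Comparison of Loads]\label{lem:compare}
If $z_i>z_j$, then $x_j<x_i\le e^{z_i-z_j}x_j$.
\end{lemma}

\begin{proof}
Equivalently, a token selects the first $k$ of $N$ independent exponential clocks with rates $w_l=e^{z_l}$. Condition on the clocks other than $i,j$. Let $\tau_1,\tau_2$ be their $(k-1)$st and $k$th smallest values, with $\tau_1=0$ if $k=1$ and $\tau_2=\infty$ if $k=N-1$. Expert $i$ is selected with conditional probability
\[
w_i\int_0^{\tau_1}e^{-w_is}\,ds+w_i\int_{\tau_1}^{\tau_2}e^{-(w_i+w_j)s}\,ds .
\]
This exceeds the corresponding expression for $j$ and is at most $w_i/w_j$ times it.
\end{proof}

\subsection{Linearization}

Let $k=1$ and $\rho=\beta/N$. At the balanced state each contrast mode of \eqref{eq:main} has the matrix
\begin{equation}
\begin{pmatrix}\rho-1&\rho\\-\rho f'(\rho)&-\rho f'(\rho)\end{pmatrix},
\label{eq:linear}
\end{equation}
with determinant $\rho f'(\rho)$ and trace $\rho-1-\rho f'(\rho)$. For the sign and linear rules, the balanced state is therefore asymptotically stable, modulo common shifts of the biases, whenever $\beta<N$.

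\section{Recovery Below the Threshold}

\begin{theorem}[Global Recovery]\label{thm:recovery}
Let $0<\delta<1$. There are $n_0$ and $\omega_0>0$, depending only on $\delta$, such that for $N/k\ge n_0$ every solution of \eqref{eq:main} recovers in each of the following cases.
\begin{enumerate}
\item The rule is monotone and $\beta\le\sqrt{N/(3k)}$.
\item The rule is monotone, $\sup f-\inf f\le\omega_0$, and $\beta\le(1-\delta)\sqrt{N/(2k)}$.
\end{enumerate}
The condition on $f$ in case 2 holds for the linear rule, and for the sign rule with any batch size, if $u\le\omega_0\gamma T/2$.
\end{theorem}

The proof has three parts. We first show that a single expert whose load stays small forces the whole router to recover. We then show that a group of experts with densely packed biases keeps the loads of its own members small, whatever the other experts do. Finally, an averaging argument finds such a group on every trajectory. Throughout this section the rule is monotone, and upper and lower limits are taken as $t\to\infty$.

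\subsection{One Lightly Loaded Expert Suffices}

\begin{lemma}[Bias Differences]\label{lem:pair}
Every solution exists for all $t\ge0$. All scores are eventually positive, $\limsup r_i\le\beta$, and $\sum_ir_i\to k\beta$. For all $i,j$,
\begin{equation}
\limsup\,(b_i-b_j)\le\limsup\,(r_j-r_i)\le\beta .
\label{eq:pair}
\end{equation}
\end{lemma}

\begin{proof}
The scores are bounded because $0<x_i\le\beta$. By Lemma \ref{lem:compare}, $b_i-b_j$ decreases whenever it exceeds $r_j-r_i$. Thus all differences $z_i-z_j$ are bounded, and the loads are bounded away from zero. This gives global existence and the claims about the scores.

Let $A=\limsup(r_j-r_i)$ and $\alpha>0$. For large $t$, the inequality $b_i-b_j\ge A+2\alpha$ implies $z_i-z_j\ge\alpha$. By compactness and strict monotonicity, $f(x_i)-f(x_j)$ is then bounded below by a positive constant. Hence $b_i-b_j$ falls below $A+2\alpha$ and stays there.
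\end{proof}

\begin{proposition}[Recovery Criterion]\label{prop:quiet}
If $\limsup x_j\le1/3$ for one expert $j$, then the solution recovers.
\end{proposition}

\begin{proof}
Fix $i$ and put $d=r_i-r_j$, $w=b_i-b_j$. Then $\dot d=x_i-x_j-d$, and Lemma \ref{lem:compare} gives
\begin{equation}
x_i-x_j\le x_j\bigl(e^{(d+w)_+}-1\bigr),\qquad
|x_i-x_j|\le x_j\bigl(e^{|d+w|}-1\bigr).
\label{eq:diff}
\end{equation}

Suppose that $m=\liminf d>0$. By \eqref{eq:pair}, $\limsup w\le-m$. For small $\alpha>0$ and large $t$ we thus have $d\ge m-\alpha$ and $w\le-m+\alpha$. Whenever also $d\le m+\alpha$,
\[
\dot d\le\beta(e^{2\alpha}-1)-m+\alpha\le-m/2 .
\]
This drives $d$ below $m-\alpha$, a contradiction. Hence $\liminf d\le0$.

Since $\limsup r_j\le1/3$ and $r_i$ is eventually positive, $\limsup(-d)\le1/3$. By \eqref{eq:pair}, $\limsup w\le1/3$. At late times with $d=1/3$ we therefore have
\[
\dot d\le\tfrac13(e^{2/3}-1)-\tfrac13+o(1)<0,
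\]
because $e^{2/3}<2$. Together with $\liminf d\le0$, this shows that $A=\limsup|d|\le1/3$.

Now \eqref{eq:pair} gives $\limsup|w|\le A$, and \eqref{eq:diff} gives $A\le(e^{2A}-1)/3$. The convex function $(e^{2A}-1)/3-A$ vanishes at $0$ and is negative at $1/3$, so it is negative on $(0,1/3]$. Hence $A=0$, and $z_i-z_j\to0$ for every $i$.
\end{proof}

\subsection{Dense Groups of Experts}

Fix $0<\theta<1$ and $0<\sigma<\sigma_1$, write $\omega=\sup f-\inf f\in(0,\infty]$, and assume that
\begin{equation}
\text{either}\quad\sigma=\theta\quad\text{or}\quad\omega<\sigma(1-\theta)^2 .
\label{eq:alternative}
\end{equation}
For $s>0$ define the decreasing function $\xi(s)\in(0,\theta)$ by
\begin{equation}
\log\xi(s)-\xi(s)=\log\theta-\theta-s,
\label{eq:xi}
\end{equation}
and put $\nu=\min\{\sigma,\theta-\xi(\sigma_1)\}$.

\begin{lemma}[Trapping a Group]\label{lem:trap}
Suppose that all scores are positive for $t\ge t_0$. Let $C$ be a set of experts, and let $s_j\ge\sigma_1$, $j\in C$, satisfy
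\[
\sum_{j\in C}\xi(s_j)>k\beta,\qquad
r_j(t_0)<\nu,\qquad b_i(t_0)-b_j(t_0)<s_j\qquad(i,j\in C).
\]
Then for all $t\ge t_0$ and $i,j\in C$ we have $x_i<\theta$, $r_i<\theta$, and
\begin{equation}
b_i\ge b_j\quad\Longrightarrow\quad r_j-r_i\le\sigma .
\label{eq:lag}
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi_j=\xi(s_j)$. The inequalities
\begin{equation}
b_i-b_j<s_j,\qquad r_i-r_j<\theta-\xi_j\qquad(i,j\in C)
\label{eq:trap}
\end{equation}
hold at $t_0$. Let $t_1\le\infty$ be the first time at which one of them fails. We prove the conclusions up to and including $t_1$, and then show that $t_1=\infty$.

Adding the two inequalities and using \eqref{eq:xi} gives $z_i-z_j\le\log(\theta/\xi_j)$. By Lemma \ref{lem:compare},
\begin{equation}
x_j\ge x_i\,\xi_j/\theta .
\label{eq:share}
\end{equation}
Sum over $j\in C$. The total scaled load is $k\beta$, so $x_i<\theta$. Since $r_i(t_0)<\theta$, also $r_i<\theta$.

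If $\sigma=\theta$, this already proves \eqref{eq:lag}. Otherwise put
\[
W=r_j-r_i-\frac{\theta}{1-\theta}\,(b_j-b_i)_+ .
\]
Lemma \ref{lem:compare} gives $x_j-x_i\le\theta(z_j-z_i)_+$. Where $W>0$, it follows that
\[
\frac{d}{dt}(r_j-r_i)\le\theta\bigl(r_j-r_i+(b_j-b_i)_+\bigr)-(r_j-r_i)=-(1-\theta)W .
\]
Hence $\dot W\le-(1-\theta)W+\omega/(1-\theta)$ almost everywhere on that set. By \eqref{eq:alternative} this is negative when $W\ge\sigma$. As $W(t_0)<\sigma$, we get $W\le\sigma$, which implies \eqref{eq:lag}.

Suppose that $t_1<\infty$. If $b_i-b_j=s_j$ at $t_1$, then \eqref{eq:lag} gives $z_i-z_j\ge s_j-\sigma>0$, so $b_i-b_j$ has negative derivative. If $r_i-r_j=\theta-\xi_j$ at $t_1$, then \eqref{eq:share} gives
\[
\frac{d}{dt}(r_i-r_j)\le x_i(1-\xi_j/\theta)-(\theta-\xi_j)<0 .
\]
In neither case can the boundary be reached from inside \eqref{eq:trap}.
\end{proof}

\subsection{Existence of a Dense Group}

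\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Let $c=1/3$ in case 1 and $c=(1-\delta)^2/2$ in case 2, so that $k\beta^2\le cN$. Equation \eqref{eq:xi} gives $\xi\,ds=-(1-\xi)\,d\xi$, and therefore
\[
J:=\int_0^\infty\xi(\max\{s,\sigma_1\})\,ds=(1+\sigma_1)\xi(\sigma_1)-\tfrac12\xi(\sigma_1)^2 .
\]
We choose the parameters so that $J>c$.

In case 1 take $\theta=\sigma=2/3$. Since $0.215\,e^{-0.215}<0.174<\frac23e^{-4/3}$, we have $\xi(2/3)>0.215$. For $\sigma_1$ slightly larger than $2/3$ this gives $J>0.335>1/3$. In case 2 note that $J\to1/2$ as $\theta\to1$ and $\sigma_1\to0$. Fix values with $J>c$, and take $\sigma=\sigma_1/2$ and $\omega_0=\sigma(1-\theta)^2/2$. In both cases \eqref{eq:alternative} holds. Fix also $A<\infty$ such that the integral $J_A$ over $[0,A]$ exceeds $c$.

Take any solution. By Lemma \ref{lem:pair} there is a time $t_0$ from which on all scores are positive, and at which $\sum_ir_i\le k\beta+1$ and $\max b-\min b\le\beta+1$. The next construction uses the state at $t_0$.

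The set $S=\{j:r_j<\nu\}$ has at least $N-(k\beta+1)/\nu$ elements. Let $S_0$ consist of the $m=\lceil3k\beta e^{1+\sigma_1}\rceil$ members of $S$ with the lowest biases, and let $v_0$ be the largest bias in $S_0$. Since $k(\beta+1)=o(N)$ as $N/k\to\infty$, this is possible and $|S\setminus S_0|=(1-o(1))N$. For $v>v_0$ put
\[
C(v)=\{j\in S:b_j<v\},\qquad s_j(v)=\max\{v-b_j,\sigma_1\}.
\]
Every $j\in S\setminus S_0$ has $v_0\le b_j\le v_0+\beta+1$. Consequently
\[
\int_{v_0}^{v_0+\beta+1+A}\sum_{j\in C(v)}\xi(s_j(v))\,dv\ \ge\ (1-o(1))NJ_A .
\]
On the other hand, $k\beta(\beta+1+A)\le(c+o(1))N$. For large $N/k$ the integrand must therefore exceed $k\beta$ at some $v>v_0$. Lemma \ref{lem:trap} applies to this set $C(v)$, which contains $S_0$.

Let $i$ have the lowest bias in $S_0$ at time $t_0$, and let $j\in S_0$. The difference $b_i-b_j$ starts nonpositive. It can never reach $\sigma_1$, since there \eqref{eq:lag} gives $z_i>z_j$ and the difference decreases. Also $r_i-r_j<1$. Thus $x_j\ge e^{-1-\sigma_1}x_i$ for all $t\ge t_0$. Summing over $S_0$ gives $x_i\le k\beta e^{1+\sigma_1}/m\le1/3$, and Proposition \ref{prop:quiet} completes the proof.
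\end{proof}

\section{Collapsed States and Their Folds}

In this section and the next, $k=1$ and $\beta\ge10$. If the biases are frozen, $\dot r=x-r$ is the gradient flow of
\[
V(r)=\tfrac12|r|^2-\beta\log\sum_ie^{r_i+b_i}.
\]
Its equilibria are the positive vectors $r=x$ for which, with some $\lambda\in\mathbb R$,
\begin{equation}
\log x_i-x_i=b_i+\lambda\quad(1\le i\le N),\qquad\sum_ix_i=\beta .
\label{eq:equilibrium}
\end{equation}
Let $L:(-\infty,-1]\to(0,1]$ be the inverse of $\log x-x$ on $(0,1]$. Direct calculation gives
\begin{equation}
L'=\frac{L}{1-L},\qquad L''\ge L',\qquad L(v-s)\le e^{-s}L(v)\ \ (s\ge0),\qquad\int_{-\infty}^{-1}L=\frac12 .
\label{eq:L}
\end{equation}

Call $c=(b_2,\dots,b_N)$ the \emph{tail} of $b$, and let $\bar c$ be its largest entry. For $\lambda\le-1-\bar c$ put
\[
X(\lambda)=\sum_{j\ge2}L(b_j+\lambda).
\]
The tail is \emph{sparse} if $X(-1-\bar c)<\beta-2$. For a sparse tail define
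\[
y(\lambda)=\beta-X(\lambda)>2,\qquad H(\lambda)=\log y(\lambda)-y(\lambda)-\lambda .
\]
By \eqref{eq:equilibrium}, equilibria with $x_j\le1$ for all $j\ge2$ correspond to roots of $H(\lambda)=b_1$, with $x_1=y(\lambda)$.

\begin{proposition}[Fold of the Collapsed Branch]\label{prop:fold}
Let the tail be sparse. Then $H$ has exactly one critical point $\lambda_*$, a nondegenerate minimum. The value $\Lambda(c)=H(\lambda_*)$ is smooth in $c$, it is less than $\bar c$, and its partial derivatives are positive with sum one. Write $M(b)=b_1-\Lambda(c)$, and let $x^*$ be the load vector corresponding to $\lambda_*$.
\begin{enumerate}
\item If $M\ge0$, the root $\lambda\le\lambda_*$ defines an equilibrium $R(b)$, continuous in $b$, with
\[
R_1>\beta-2,\qquad R_j\le e^{-M}x_j^*<1\quad(j\ge2).
\]
For $M>0$ it is smooth in $b$, and the Hessian of $V$ at $R(b)$ is positive definite.
\item If $M<0$, no equilibrium has $x_1\ge1$. If $M=0$, the only such equilibrium is $x^*$.
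\item If $b_1>\bar c$, then $R(b)$ is the only equilibrium with $x_j\le1$ for all $j\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The derivative $H'=(1-1/y)X'-1$ tends to $-1$ at the left end of the domain and to $+\infty$ at the right end. At a critical point,
\begin{equation}
X'=\frac{y}{y-1},\qquad
H''=\Bigl(1-\frac1y\Bigr)X''-\frac{(X')^2}{y^2}\ge1-\frac1{(y-1)^2}>0 .
\label{eq:fold}
\end{equation}
So the critical point is unique and depends smoothly on $c$. The derivatives $\partial\Lambda/\partial b_j=(1-1/y)L'(b_j+\lambda_*)$ are positive and sum to one. At the right endpoint $H=\log y-y+1+\bar c<\bar c$. Hence $H<\bar c$ for all $\lambda\ge\lambda_*$, which proves $\Lambda<\bar c$ and part 3.

For $\lambda\le\lambda_*$ we have $X(\lambda)\le X'(\lambda_*)<2$, so $R_1>\beta-2$. Since $H'\ge-1$, we have $\lambda_*-\lambda\ge M$, and \eqref{eq:L} gives the bound on $R_j$. The Hessian is $\operatorname{diag}(1-x_i)+xx^{\mathsf T}/\beta$. It has at least $N-1$ positive eigenvalues, and its determinant is
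\[
\frac1\beta\prod_i(1-x_i)\sum_i\frac{x_i}{1-x_i}
=\frac1\beta\Bigl(X'-\frac y{y-1}\Bigr)\prod_i(1-x_i).
\]
For $\lambda<\lambda_*$ the last two factors are negative. This proves part 1.

Finally, any equilibrium has $\lambda\le-1-\bar c$ and $x_j\ge L(b_j+\lambda)$, so $x_1\le y(\lambda)$. If $x_1\ge1$, then
\[
b_1=\log x_1-x_1-\lambda\ge H(\lambda)\ge\Lambda .
\]
Equality throughout forces $x=x^*$. This proves part 2.
\end{proof}

Put
\[
g_0=\frac1{2(\beta-3)},\qquad\Delta=\beta-1-\log(2\beta^2).
\]

\begin{lemma}[Ladders of Biases]\label{lem:ladder}
Suppose that $g_0\le g_-\le b_j-b_{j+1}\le g_+$ for $2\le j<N$. Then $X(-1-b_2)<1+1/(2g_-)$, so the tail is sparse. With $y=x_1^*$,
\begin{gather}
\Delta<b_2-\Lambda\le y-1-\log y<\beta,\label{eq:depth}\\
x_2^*\bigl(1-e^{-(b_2-b_N+g_+)}\bigr)\le\frac{g_+\,y}{y-1}.\label{eq:top}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows by comparing $\sum_{l\ge0}L(-1-lg_-)$ with the integral in \eqref{eq:L}. The upper bound in \eqref{eq:depth} follows from $b_2+\lambda_*\le-1$.

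For the lower bound choose $\lambda$ with $X(\lambda)=1$, and put $q=L(b_2+\lambda)$. By \eqref{eq:L}, $1\le q/(1-e^{-g_0})$, so $q\ge g_0/(1+g_0)=1/(2\beta-5)$. Hence
\[
b_2+\lambda=\log q-q\ge-\log(2\beta-5)-\frac1{2\beta-5}\ge-\log(2\beta).
\]
It follows that $\Lambda\le H(\lambda)\le\log(\beta-1)-\beta+1+b_2+\log(2\beta)<b_2-\Delta$.

The intervals $[b_j-g_+,b_j]$, $j\ge2$, cover $[b_N-g_+,b_2]$. Since $L'$ is increasing,
\[
g_+X'(\lambda_*)\ge L(b_2+\lambda_*)-L(b_N-g_++\lambda_*).
\]
Now \eqref{eq:L} and \eqref{eq:fold} give \eqref{eq:top}.
\end{proof}

\section{Rotating Collapse Above the Threshold}

A solution is a \emph{rotating collapse with tolerance $\delta$} if there are times $0=t_0<t_0'<t_1<t_1'<\cdots\to\infty$ such that, for every $n$,
\begin{itemize}
\item on $[t_n,t_n']$ the expert with index $n+1$ modulo $N$ has load greater than $1-2/\beta$;
\item $t_{n+1}-t_n'\le\delta\,(t_n'-t_n)$.
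\end{itemize}
We call $[t_n,t_n']$ a \emph{turn}. Such a solution does not recover.

\subsection{One Turn}

After a common drift is added, both rules have the form
\[
\dot b_i=-\varepsilon\chi(x_i),\qquad0\le\chi\le1 .
\]
For the linear rule $\varepsilon=u/(\gamma T)$ and $\chi(x)=x/\beta$. For the sign rule $\varepsilon=2u/(\gamma T)$ and $\chi(x)=(1+\varphi(x/\beta)/u)/2$. In the latter case Chebyshev's inequality shows that $\chi(x)\to\mathbf 1_{\{x>\rho\}}$ as $B\to\infty$, uniformly outside any neighborhood of $\rho=\beta/N$. Compactness of sets of biases is always meant modulo common shifts.

In the slow time $\tau=\varepsilon t$, define the \emph{reduced path} by $db/d\tau=-R(b)/\beta$ for the linear rule and by $db/d\tau=-(1,0,\dots,0)$ for the sign rule. By Proposition \ref{prop:fold}, in both cases
\begin{equation}
\frac{dM}{d\tau}\le-\frac{\beta-3}{\beta}<-\frac12 .
\label{eq:margin}
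\end{equation}

Let $\mathcal A$ be the open set of $b$ with sparse tail and $b_1>\bar c$. Let $\Pi(b_1,\dots,b_N)=(b_2,\dots,b_N,b_1)$. Call $b\in\mathcal A$ \emph{regular} if the following hold.
\begin{itemize}
\item Its reduced path reaches $M=0$, at a time $D(b)$ and a point $b^*$, and the tail is sparse and strictly decreasing throughout $[0,D(b)]$.
\item The point $Q(b):=\Pi b^*$ lies in $\mathcal A$.
\item For the sign rule, $x_2^*<\rho$.
\end{itemize}
The last condition implies $R_j<\rho$ for all $j\ge2$ along the path. The maps $D$ and $Q$ are continuous on regular vectors, because the reduced field is bounded, is smooth for $M>0$, and satisfies \eqref{eq:margin}.

\begin{lemma}[Passage to the Next Expert]\label{lem:turn}
Let $K$ be a compact set of regular vectors. Fix a sufficiently small $\zeta>0$ and any $\alpha>0$. If $\varepsilon$ is small enough and, for the sign rule, $B$ is large enough, then every solution with $b(0)\in K$ and $|r(0)-R(b(0))|\le\zeta$ has times $t'<t''$ such that
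\begin{enumerate}
\item $x_1>\beta-2$ on $[0,t']$, and both $\varepsilon t'$ and $\varepsilon t''$ are within $\alpha$ of $D(b(0))$;
\item $|\Pi b(t'')-Q(b(0))|<\alpha$ and $|\Pi r(t'')-R(\Pi b(t''))|=\zeta/2$.
\end{enumerate}
The time $t''$ depends continuously on the initial state.
\end{lemma}

\begin{proof}
On a compact set of biases with sparse tail and $M>0$, the Hessian at $R(b)$ is uniformly positive definite. There are thus $\mu,C_0>0$ such that
\begin{equation}
\frac d{dt}|r-R(b)|\le-\mu|r-R(b)|+C_0\varepsilon
\label{eq:track}
\end{equation}
almost everywhere while $|r-R(b)|$ is small. Let $K'\subset\mathcal A$ be a compact neighborhood of $K\cup Q(K)$. Choose $\zeta$ so that \eqref{eq:track} and $x_1>\beta-2$ hold whenever $b\in K'$ and $|r-R(b)|\le\zeta$. Define $t''$ as the first time at which
\[
\Pi b\in K'\qquad\text{and}\qquad|\Pi r-R(\Pi b)|\le\zeta/2 .
\]
By compactness it suffices to take a sequence of solutions with $\varepsilon\to0$, with $B\to\infty$ for the sign rule, and with $b(0)\to b^0\in K$, and to verify the conclusions along a subsequence. Let $D$, $b^*$, $x^*$ refer to the reduced path from $b^0$.

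\emph{Approach to the fold.} Fix $D'<D$. While $b$ stays near the part $[0,D']$ of the reduced path, \eqref{eq:track} gives $|r-R(b)|=O(e^{-\mu t}+\varepsilon)$. Outside an initial layer of vanishing slow duration, the slow velocity therefore differs from the reduced one by $o(1)$. For the sign rule this uses the strict inequalities $R_j<\rho<R_1$. By Gronwall's inequality, $b(\tau/\varepsilon)$ converges to the reduced path uniformly on $[0,D']$, and $x_1>\beta-2$ there. This is the usual Tikhonov argument. Since slow velocities are bounded and $D'$ is arbitrary, also $b(D/\varepsilon)\to b^*$.

\emph{Departure from the fold.} Choose a closed ball $O$ centered at $x^*$ and a compact neighborhood $U$ of $b^*$ with sparse tails. Take them so small that for $(r,b)\in O\times U$ we have $r_1>1$, $x_1>\beta-2$, and $x_j<1$ for $j\ge2$, as well as $x_j<\rho$ for the sign rule. Far enough along the sequence, $\dot M\le-\varepsilon/2$ on $O\times U$.

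Take $D_0<D$ so close to $D$ that $R$ lies in the interior of $O$ along the part $[D_0,D]$ of the reduced path, and that $b$ stays in $U$ during the slow interval $[D_0,2D-D_0]$. Let $t'$ be the first time after $D_0/\varepsilon$ at which $r$ reaches $\partial O$. By the first step, $\liminf\varepsilon t'\ge D$.

Suppose that $\varepsilon t'$ stays above some $D_1>D$ along a subsequence. Center the solutions at a fixed slow time slightly larger than $D$. By the Arzel\`a--Ascoli theorem we obtain in the limit a complete orbit of a frozen system with $M<0$, contained in $O$. This gradient orbit accumulates at an equilibrium with $x_1>1$, contrary to Proposition \ref{prop:fold}. Hence $\varepsilon t'\to D$ and $b(t')\to b^*$.

\emph{The jump.} Along a subsequence, $r(t'+s)$ converges locally uniformly to a bounded complete orbit $\hat r(s)$ of the system frozen at $b^*$. It lies in $O$ for $s\le0$ and on $\partial O$ at $s=0$. The only equilibrium in $O$ is $x^*$. So $\hat r$ is nonconstant and tends to $x^*$ as $s\to-\infty$.

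We have $x_2^*>\dots>x_N^*$. The frozen flow preserves this order of the scores, because $r_j=r_{j+1}$ and $b_j^*>b_{j+1}^*$ imply $\dot r_j>\dot r_{j+1}$. Any forward limit point $x$ of $\hat r$ is therefore an equilibrium with $x_2\ge\dots\ge x_N$. Since $V$ strictly decreases, $x\ne x^*$, so $x_1<1$ by part 2 of Proposition \ref{prop:fold}. If $x_j\ge1$ for some $j\ge3$, then $x_2\ge x_j\ge1$ and \eqref{eq:equilibrium} would give $b_2^*\le b_j^*$. Thus only $x_2$ can exceed one, and part 3 of the same proposition yields $\Pi x=R(Q(b^0))$.

It follows that $\Pi\hat r(s)\to R(Q(b^0))$, and hence $t''\le t'+O(1)$. Also $t''>t'$, since $x_1$ and $x_2$ cannot both exceed $\beta-2$. Consequently $\Pi b(t'')\to Q(b^0)$, which is interior to $K'$. The entry at $t''$ must then occur through the surface $|\Pi r-R(\Pi b)|=\zeta/2$. By \eqref{eq:track} it is transversal for small $\varepsilon$, which gives continuity of $t''$.
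\end{proof}

\subsection{The Sign Rule}

\begin{theorem}[Rotating Collapse for the Sign Rule]\label{thm:sign}
Let $k=1$, $N\ge3$, $\beta\ge10$, and
\begin{equation}
2(\beta-3)\bigl(\beta-1-\log(2\beta^2)\bigr)\ge N .
\label{eq:explicit}
\end{equation}
Let $\delta>0$. If $u/(\gamma T)$ is small enough and $B$ is large enough, depending on $N,\beta,\delta$, then a nonempty open set of initial states produces a rotating collapse with tolerance $\delta$. The lengths of its turns differ by a factor of at most $1+\delta$.
\end{theorem}

\begin{proof}
For $g\ge g_0$ consider the tail $c_g=(0,-g,\dots,-(N-2)g)$. Condition \eqref{eq:explicit} says that $Ng_0\le\Delta$. By \eqref{eq:depth}, the continuous function $\Lambda(c_g)+(N-1)g$ is negative at $g_0$ and positive for large $g$. Fix a zero $g$, and put $b^\circ=(g,c_g)$. For the sign rule
\[
Q(b)=\bigl(b_2,\dots,b_N,\Lambda(b_2,\dots,b_N)\bigr),
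\]
so $Q(b^\circ)=b^\circ-g\mathbf 1$ and $D(b^\circ)=Ng$.

To show that $b^\circ$ is regular, it remains to check $x_2^*<\beta/N$. This is clear if $\beta\ge N$, so assume $\beta<N$. By \eqref{eq:depth}, $\Delta<(N-1)g\le y-1-\log y$. Then \eqref{eq:top} gives
\[
(N-1)(1-e^{-\Delta})\,x_2^*\le\frac{y(y-1-\log y)}{y-1}\le y-\log y\le\beta-\log\beta .
\]
For $\beta\ge10$ we have $e^{-\Delta}=2\beta^2e^{1-\beta}<1/\beta$ and $\log\beta>2$. Hence
\[
(N-1)(1-e^{-\Delta})>N\Bigl(1-\frac2\beta\Bigr)>\frac N\beta\,(\beta-\log\beta),
\]
and $x_2^*<\beta/N$. All vectors near $b^\circ$ are regular as well.

Modulo common shifts, $b^\circ$ is a fixed point of $Q$. The derivative of $Q$ is a stochastic matrix whose first column is zero. Its block on the coordinates $2,\dots,N$ has ones on the superdiagonal, and its last row is strictly positive by Proposition \ref{prop:fold}. This block is primitive. By the Perron--Frobenius theorem, the eigenvalue $1$, which belongs to common shifts, is simple, and all other eigenvalues lie in the open unit disk. So, modulo shifts, $b^\circ$ has arbitrarily small compact neighborhoods $K$ with $Q(K)\subset\operatorname{int}K$.

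Apply Lemma \ref{lem:turn} with $\alpha$ smaller than the distance from $Q(K)$ to $\partial K$. Every solution starting in
\[
\{(r,b):b\in K,\ |r-R(b)|\le\zeta\}
\]
returns to this set at time $t''$, after relabeling by $\Pi$. The equations are invariant under relabeling, so the step repeats indefinitely. For small $K$ and $\alpha$, every turn has slow length arbitrarily close to $Ng$, and every interval between turns has slow length less than $2\alpha$.
\end{proof}

\subsection{The Linear Rule}

Under the linear rule the waiting experts also move during a turn. We allow for this with a fixed-point argument.

\begin{theorem}[Rotating Collapse for the Linear Rule]\label{thm:linear}
Let $k=1$ and $0<\delta<1$. Let $N$ be large enough, depending on $\delta$, and let $\beta\ge(1+\delta)\sqrt{N/2}$. If $u/(\gamma T)$ is small enough, depending on $N,\beta,\delta$, there is a rotating collapse with tolerance $\delta$ whose loads are periodic. The mean load of each expert over a period is exactly $1/N$.
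\end{theorem}

\begin{proof}
Below, $o(\cdot)$ refers to $N\to\infty$ and is uniform in the allowed $\beta$. Let $K$ be the set of $b$ whose gaps $g_j=b_j-b_{j+1}$, $1\le j<N$, satisfy $|g_j-\rho|\le\delta\rho/4$. We first show that $K$ consists of regular vectors.

Follow the reduced path while the gaps of the tail lie between $g_-=(1-\delta/2)\rho$ and $g_+=2\rho$. For large $N$,
\begin{equation}
\frac1{2g_-}\le\frac{\beta}{(1+\delta)^2(1-\delta/2)}\le\frac\beta{1+\delta}\le\beta-4,
\label{eq:slack}
\end{equation}
so Lemma \ref{lem:ladder} applies. Since $b_2-b_N+g_+\ge\beta/2\ge5$ and $y>8$, inequality \eqref{eq:top} gives $x_2^*\le3\rho$. By Proposition \ref{prop:fold}, each tail bias decreases at a slow speed of at most $3e^{-M}/N$. By \eqref{eq:margin} its total decrease is at most $6/N=o(\rho)$. The gaps therefore stay strictly between $g_-$ and $g_+$ until the fold is reached.

At the fold, $b_2^*-b_3^*\le2\rho<\Delta<b_2^*-b_1^*$. Hence the largest entry of the new tail $(b_3^*,\dots,b_N^*,b_1^*)$ is $b_3^*$. The entry $b_1^*$ adds at most one to the sum that defines sparseness, so this sum is less than $2+1/(2g_-)\le\beta-2$ by \eqref{eq:slack}. Thus $Q(b)\in\mathcal A$, and $b$ is regular. By \eqref{eq:depth}, the first bias decreases by $(1+o(1))\beta$ along the path.

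Apply Lemma \ref{lem:turn} with a small $\alpha\le1/N$. Parametrize initial states, modulo shifts, by the gaps $g_j$ and by $v=r(0)-R(b(0))$, with $|v|\le\zeta$. Put $d=b(0)-b(t'')$, and let $\bar d$ be the mean of its entries. The estimates above give $\bar d=(1+o(1))\rho$ and $d_j=o(\rho)$ for $j\ge2$. Therefore
\[
\bigl((g_j)_{j<N},\,v\bigr)\longmapsto\bigl((\bar d-d_{j+1})_{j<N},\ \Pi r(t'')-R(\Pi b(t''))\bigr)
\]
is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point.

At this point $b_{j+1}(t'')=b_j(0)-\bar d$ for $j<N$. Comparing the sums of all coordinates gives $b_1(t'')=b_N(0)-\bar d$ as well. Hence $\Pi b(t'')=b(0)-\bar d\mathbf 1$, and then $\Pi r(t'')=r(0)$. The solution repeats after time $t''$ with the labels shifted by one. Its loads have period $Nt''$, and all experts have the same mean load.
\end{proof}

\section{The Threshold and Its Interpretation for Expert Load}

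Let $k=1$ and fix the sign rule or the linear rule. Call a gain $\beta$ \emph{safe} if, for all sufficiently small $u/(\gamma T)>0$ and all $B$, every solution recovers. Let $\beta_c(N)$ be the infimum of the gains that are not safe.

\begin{corollary}[Square-Root Law]\label{cor:law}
For either rule,
\[
\lim_{N\to\infty}\frac{\beta_c(N)}{\sqrt{N/2}}=1 .
\]
More precisely, for $0<\delta<1$ and large $N$, every $\beta\le(1-\delta)\sqrt{N/2}$ is safe and no $\beta\ge(1+\delta)\sqrt{N/2}$ is safe.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:recovery}, \ref{thm:sign}, and \ref{thm:linear}. The left side of \eqref{eq:explicit} is $(2+o(1))\beta^2$ as $\beta\to\infty$.
\end{proof}

Between this threshold and $\beta=N$, rotating collapse coexists with a stable balanced state. For example, with $N=256$ condition \eqref{eq:explicit} holds for all $\beta\ge17$, while the balanced state is stable for all $\beta<256$. The dependence on history found in \cite{Kiselev2026} thus survives a slow balancer, although no imbalanced equilibrium is left.

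This form of collapse is hidden from long averages. On the solution of Theorem \ref{thm:linear}, expert counts accumulated over a period are perfectly uniform. Yet at nearly every moment one expert receives more than a fraction $1-2/\beta$ of the tokens.

\begin{remark}
Some restriction on $u$ is necessary in Theorem \ref{thm:linear}. Let $\bar z$ be the mean of the $z_i$. For the linear rule, the nonnegative function $\log\sum_ie^{z_i}-\bar z+|r-\rho\mathbf 1|^2/(2\beta)$ has derivative
\[
(\beta-\varepsilon)\,|p-\mathbf 1/N|^2-|r-\rho\mathbf 1|^2/\beta .
\]
If $u>a$, then $\varepsilon>\beta$, so the Lipschitz function $|p-\mathbf 1/N|^2$ is integrable in time and tends to zero.
\end{remark}

The ladder persists because both standard rules move all nearly idle experts at almost the same speed, however low their biases are. A rule based on the logarithm of the routing probability distinguishes among them. It is a continuous-time version of a Sinkhorn scaling step, a device already used for routing in \cite{Clark2022}.

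\begin{proposition}[Logarithmic Rule]
Let $k=1$ and $f(x)=\kappa\log(x/\rho)$ with any $\kappa>0$. If $\beta\le N/5$, every solution recovers. If $\beta>(1+\kappa)N$, the balanced state is unstable.
\end{proposition}

\begin{proof}
Up to a common drift, $\dot b=-\kappa(r+b)$. The mean score tends to $\rho$, so the mean bias tends to $-\rho$ and $\bar z\to0$. With $m=\liminf r_1\ge0$ we also have $\limsup b_1\le-m$. Jensen's inequality now gives
\[
x_1\le\rho\,e^{z_1-\bar z}\le\bigl(\tfrac15+o(1)\bigr)e^{r_1-m}.
\]
Since $e^{1/3}/5<1/3$, at late times $r_1$ cannot cross the level $m+1/3$ upward. By the definition of $m$, it eventually stays below that level. Hence $\limsup x_1<1/3$, and Proposition \ref{prop:quiet} applies. For the last claim, the trace in \eqref{eq:linear} equals $\rho-1-\kappa$.
\end{proof}

\section{Limitations}

The theorems concern the mean-field system \eqref{eq:main}. The reinforcement law is an assumption taken from \cite{Kiselev2026}, tokens differ only through independent Gumbel affinities, and we report no training experiments. Within the model, the following points remain open.
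\begin{itemize}
\item The constant $1/2$ is shown to be sharp for top-$1$ routing and slow rules. For $k>1$, and for arbitrary speeds, we give sufficient conditions for recovery only.
\item In Theorems \ref{thm:sign} and \ref{thm:linear} the required smallness of $u$ is not quantified. Neither is the batch size in Theorem \ref{thm:sign} or the size of its open set of initial states.
\item We do not prove that the periodic solution of the linear rule is stable.
\item At a fixed step $\eta>0$, sampling noise may eventually move the discrete process between balance and rotation. The mean-field limit does not describe such transitions.
\end{itemize}

\section{Conclusion}

For the mean-field top-$1$ router with many experts, slow Loss-Free Balancing guarantees recovery up to the gain $a\sim\gamma T\sqrt{N/2}$ and no further. Below this value a dense group of biases is unavoidable, and it forces balance. Above it the balancer can maintain a ladder of biases along which the collapse passes from one expert to the next.

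The same model therefore has three different scales of tolerable gain: $\log N$ without balancing, $\sqrt N$ with the slow sign or linear rule, and $N$ with a slow logarithmic rule. Linear stability gives the scale $N$ in all three cases and cannot tell them apart.

\end{document}
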